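\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof of an $\Omega(2.2^n)$ lower bound for the \\ maximum size of Condorcet domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of linear orders is a Condorcet domain if an odd number of voters choosing from it can never produce a majority cycle. Karpov, Markstr\"om, Riis and Zhou used a supercomputer search to show that the largest such domain on $n$ alternatives has size $\Omega(2.198139^n)$. The base has since been raised to $2.23488\ldots$ by means of a matrix recurrence and certified numerical estimates.

In this paper we give a short proof of the bound $\Omega(2.2^n)$, which implies the first of these results but not the second. We turn each closed walk in a fixed graph on the integers into a linear order, check directly that the walks of a given length form a peak-pit Condorcet domain, and count the walks with Catalan numbers. Every step can be verified by hand.
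\end{abstract}

%-----------------------------------------------------------
\section{Introduction}
Deciding between each pair of alternatives by majority can lead to a cycle, as Condorcet observed in 1785. Cycles can be prevented by limiting the rankings available to the voters, and a set of rankings which achieves this is called a \emph{Condorcet domain}. Let $f(n)$ be the largest size of such a set on $n$ alternatives. The exponential growth rate of $f(n)$ is not known.

Black's single-peaked orders \cite{black} give $f(n)\geq 2^{n-1}$, and Raz \cite{raz} proved an exponential upper bound. Fishburn \cite{fishburn} reached the growth rate $2.1708$ with his replacement scheme, which substitutes one domain for an alternative of another. Karpov and Slinko \cite{ks} reached $2.1890$ by first combining domains through concatenations and shuffles. Karpov, Markstr\"om, Riis and Zhou \cite{coherent} then obtained $2.1973$ from their set-alternating schemes.

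In \cite{improved} the same four authors proved that
\[
\lim_{n\to\infty}f(n)^{1/n}\geq 2.198139.
\]
Their proof applies the replacement scheme to a domain of $3155366$ orders on $20$ alternatives, which was found and counted by computer. More recently, together with Moros \cite{spin}, they raised the bound to $2.23488\ldots$ using \emph{spin domains}, which are built along a binary tree with two-coloured leaves. These domains are counted by a quadratic recurrence for matrices of growing dimension, and the growth rate is extracted using weighted norm estimates and certified numerical bounds.

Our purpose is to prove the theorem of \cite{improved} by an elementary argument. We construct explicit peak-pit domains of size $\Omega(2.2^n)$. The construction needs no starting domain and no recursive merging, and the only numerical work is to evaluate the Catalan generating function at one point.

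Two ingredients have precedents. Dyck paths and Catalan numbers were used in \cite{coherent} to count set-alternating domains, and our never conditions are a modification of the ones used there. Our domains also contain all shuffles of two increasing chains, as spin domains do \cite[Lemma~2.5]{spin}. What we add is a particular way of enlarging this set of shuffles, for which the orders become walks in a graph.

\subsection{Overview}
Section~\ref{sec:def} fixes the terminology. Section~\ref{sec:construction} defines the domains and shows that they are Condorcet domains. Section~\ref{sec:bound} counts their orders and proves the lower bound. Section~\ref{sec:summary} compares them with earlier constructions.

%-----------------------------------------------------------
\section{Definitions and Notation}
\label{sec:def}
A linear order is written as a string, with the best alternative on the left. A \emph{domain} is a set of linear orders on a common finite set of alternatives. It is a \emph{Condorcet domain} if pairwise majority is transitive for every list of an odd number of its orders, repetitions being allowed.

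A member $x$ of a triple of alternatives is \emph{never top} if no order of the domain ranks $x$ above both other members, and \emph{never bottom} if no order ranks it below both. A domain is \emph{peak-pit} if every triple satisfies one of these \emph{never conditions}.

By Sen's criterion \cite{sen}, every peak-pit domain is a Condorcet domain. Indeed, an intransitive majority relation contains a cycle $x\succ y\succ z\succ x$. Any two majorities share a voter, so the rankings $xyz$, $yzx$ and $zxy$ all occur, and the triple satisfies no never condition.

A \emph{Dyck path} is a sequence of steps $U=+1$ and $D=-1$ which leads from $0$ to $0$ without going below $0$. We use the standard facts \cite{stanley} that the Dyck paths of length $2k$ are counted by the Catalan number $C_k$, and that for $0<t<1/4$
\begin{equation}\label{eq:catalan}
C(t):=\sum_{k\geq0}C_kt^k=\frac{2}{1+\sqrt{1-4t}},
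\qquad
\sum_{k\geq0}C_{k+1}t^k=C(t)^2.
\end{equation}

%-----------------------------------------------------------
\section{Domain Construction from Walks}
\label{sec:construction}

\paragraph{The walks.}
Let $G$ be the simple graph on $\mathbb{Z}$ in which consecutive integers are adjacent and, in addition, $0$ is adjacent to every positive integer. A step from $p$ to $q$ has \emph{length} $|p-q|$, and the length of a walk is the sum of the lengths of its steps. Let $W_m$ be the set of walks of length $2m$ from $0$ to $0$. In such a walk the upward steps have total length $m$, and so do the downward steps.

\paragraph{From walks to orders.}
The alternatives are $a_1,\dots,a_m$ and $b_1,\dots,b_m$. We follow a walk in $W_m$ and write an order from left to right, one \emph{block} for each step.
\begin{itemize}
\item For an upward step of length $\ell$, take the next $\ell$ unused $a$'s, say $a_i,\dots,a_j$, and move the first to the end. The block is $a_{i+1}\cdots a_j\,a_i$.
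\item For a downward step of length $\ell$, take the next $\ell$ unused $b$'s, say $b_i,\dots,b_j$, and move the last to the front. The block is $b_j\,b_i\cdots b_{j-1}$.
\end{itemize}
A step of length $1$ simply writes the next $a$ or $b$. After each step, the position of the walk is the number of $a$'s written minus the number of $b$'s written. Let $\mathcal{D}_m$ be the set of orders obtained from $W_m$.

The walk can be read back from its order, one step at a time. If the next entry is an $a$, then the step is upward and its block ends with the unused $a$ of least index. If the next entry is $b_j$, then the step is downward and its block consists of the unused $b$'s of index at most $j$. Hence $|\mathcal{D}_m|=|W_m|$.

\paragraph{Example.}
The walk $0,-1,0,3,2,0$ belongs to $W_4$. With bars between the blocks, its order is
\[
b_1\mid a_1\mid a_3\,a_4\,a_2\mid b_2\mid b_4\,b_3 .
\]

\begin{prop}\label{prop:condorcet}
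The domain $\mathcal{D}_m$ is peak-pit, and hence a Condorcet domain.
\end{prop}
\begin{proof}
Two $a$'s, or two $b$'s, can appear out of index order only within one block of length at least $2$. An upward step of such a length starts at $0$, and a downward one ends at $0$. At those moments equally many $a$'s and $b$'s have been written. So for $i<j$, every order in $\mathcal{D}_m$ has the following properties.
\begin{itemize}
\item[(A)] If $a_j$ precedes $a_i$, then the block containing $a_j$ ends with $a_i$, and the $b$'s before this block are exactly $b_1,\dots,b_{i-1}$.
\item[(B)] If $b_j$ precedes $b_i$, then the block containing $b_i$ begins with $b_j$, and the $a$'s before this block are exactly $a_1,\dots,a_j$.
\end{itemize}
We check the four kinds of triple.
\begin{enumerate}
\item In $\{a_i,a_j,a_k\}$ with $i<j<k$, the alternative $a_k$ is never top. Otherwise, by (A), its block would end with both $a_i$ and $a_j$.
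\item In $\{b_i,b_j,b_k\}$ with $i<j<k$, the alternative $b_i$ is never bottom. Otherwise, by (B), its block would begin with both $b_j$ and $b_k$.
\item Consider $\{a_i,a_j,b_k\}$ with $i<j$. By (A), whenever $a_j$ precedes $a_i$, the triple is ranked $b_ka_ja_i$ if $k<i$ and $a_ja_ib_k$ if $k\geq i$. So $a_j$ is never top if $k<i$, and $a_i$ is never bottom if $k\geq i$.
\item Consider $\{b_i,b_j,a_k\}$ with $i<j$. By (B), whenever $b_j$ precedes $b_i$, the triple is ranked $a_kb_jb_i$ if $k\leq j$ and $b_jb_ia_k$ if $k>j$. So $b_j$ is never top if $k\leq j$, and $b_i$ is never bottom if $k>j$. \qedhere
\end{enumerate}
\end{proof}

%-----------------------------------------------------------
\section{The asymptotic lower bound}
\label{sec:bound}
For $k\geq1$, let $r_k$ be the number of walks in $W_k$ which visit $0$ only at their two ends.

\begin{prop}\label{prop:count}
For every $k\geq 1$ we have $r_k=C_{k-1}+C_{k+1}-1$.
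\end{prop}
\begin{proof}
Between its ends, such a walk stays negative or stays positive. A negative walk consists of a step to $-1$, a reflected Dyck path of length $2k-2$ based at $-1$, and a step back to $0$. There are $C_{k-1}$ of these.

A positive walk consists of a step from $0$ to some $p\geq1$, a possibly empty sequence $M$ of unit steps through positive integers from $p$ to some $q\geq 1$, and a step from $q$ to $0$. We map it to
\[
U^pD\,M\,UD^q .
\]
Here $M$ runs one level lower than in the walk, so this is a Dyck path of length $2k+2$. Conversely, a Dyck path of length $2k+2$ has this form exactly when its first $D$ comes before its last $U$, and these two steps then determine $p$, $M$ and $q$. The only path excluded is $U^{k+1}D^{k+1}$, so there are $C_{k+1}-1$ positive walks.
\end{proof}

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that, for every $n\geq1$, some peak-pit Condorcet domain on $n$ alternatives has at least $c\cdot 2.2^n$ orders. In particular,
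\[
\lim_{n\to\infty}f(n)^{1/n}\geq 2.2>2.198139 .
\]
\end{theorem}
\begin{proof}
Let $t=2.2^{-2}=25/121$. Since $\sqrt{21}<4.6$, we have $C(t)=22/(11+\sqrt{21})>1.41$. Also $1/(1-t)=121/96<1.27$. Proposition~\ref{prop:count} and \eqref{eq:catalan}, together with $C_1-1=0$, give
\[
\sum_{k\geq1}r_kt^k=t\,C(t)+C(t)^2-\frac1{1-t}>0.29+1.98-1.27=1 .
\]
We can therefore fix $K$ with $\sum_{k=1}^Kr_kt^k\geq1$.

Write $d_m=|\mathcal{D}_m|=|W_m|$, with $d_0=1$, and let $\gamma=\min_{0\leq m<K}d_mt^m$. The walks $0,1,0,\dots,1,0$ show that $\gamma>0$. Cutting a walk at its first return to $0$ gives
\begin{equation}\label{eq:return}
d_m=\sum_{k=1}^m r_k\,d_{m-k}\qquad(m\geq1).
\end{equation}
It follows by induction that $d_mt^m\geq\gamma$ for all $m$, since for $m\geq K$
\[
d_mt^m\geq\sum_{k=1}^K (r_kt^k)(d_{m-k}t^{m-k})\geq\gamma\sum_{k=1}^Kr_kt^k\geq\gamma .
\]

By Proposition~\ref{prop:condorcet}, $\mathcal{D}_m$ is thus a peak-pit Condorcet domain on $2m$ alternatives with at least $\gamma\cdot2.2^{2m}$ orders. For $n=2m+1$ we append one new alternative to the end of every order. It is never top in any triple, so the domain stays peak-pit. This proves the first claim with $c=\gamma/2.2$, and hence $\liminf f(n)^{1/n}\geq2.2$.

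The existence of the limit is classical. Fishburn's inequality $f(n+m-1)\geq f(n)f(m)$ \cite{fishburnDAM} makes the sequence $f(n+1)$ supermultiplicative, so Fekete's lemma applies.
\end{proof}

%-----------------------------------------------------------
\section{Summary of bounds}
\label{sec:summary}
Table~\ref{tab:bounds} places Theorem~\ref{thm:main} among the earlier lower bounds. Our base exceeds that of \cite{improved} and is smaller than that of \cite{spin}. The gain over \cite{improved} is only asymptotic. By \eqref{eq:return}, our domains on $2,4,6,8,10$ alternatives have $2,9,43,207,1001$ orders, whereas \cite{improved} finds $1104$ orders on $10$ alternatives. We do not reprove the computational records given there for $9\leq n\leq25$.

\begin{table}[ht]
\centering
\caption{Lower bounds for $\lim f(n)^{1/n}$, in increasing order.}
\label{tab:bounds}
\smallskip
\begin{tabular}{lll}
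\toprule
\textbf{Bound} & \textbf{Source} & \textbf{Method}\\
\midrule
$2.1708$ & \cite{fishburn} & alternating scheme and replacement\\
$2.1890$ & \cite{ks} & concatenation, shuffles and replacement\\
$2.1973$ & \cite{coherent} & set-alternating schemes\\
$2.198139$ & \cite{improved} & computer search and replacement\\
$2.2$ & Theorem~\ref{thm:main} & closed walks in $G$\\
$2.23488$ & \cite{spin} & spin domains and a matrix recurrence\\
\bottomrule
\end{tabular}
\end{table}

To see the relation with \cite{coherent}, relabel $a_i$ as $2i-1$ and $b_i$ as $2i$. On a triple $x<y<z$, the even set-alternating scheme makes $x$ never bottom when $y$ is even, and $z$ never top when $y$ is odd. The conditions in the proof of Proposition~\ref{prop:condorcet} follow the same rule, except that the two cases are exchanged when $x$ is odd and $z$ is even. In particular, the domains $\mathcal{D}_m$ are coherent in the sense of \cite{coherent}.

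%-----------------------------------------------------------
\end{document}
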